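\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\IR}{\mathcal{I}_1^{IR}}
\newcommand{\seq}{\mathsf{seq}}
\newcommand{\infs}{\mathsf{inf}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\vd}{v_{\mathit{diff}}}
\newcommand{\vroot}{v(\mathit{root})}
\newcommand{\ub}{\mathsf{ub}}
\newcommand{\lb}{\mathsf{lb}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\varepsilon}

\title{A Coupling Proof of the Branch-and-Bound Guarantee for Maxmin
Strategies in Imperfect Recall Games without Absentmindedness}
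\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} Imperfect Recall, Maxmin Strategies,
Branch and Bound, Coupling.

\begin{abstract}
Imperfect recall keeps the strategies of an extensive-form game small, at the
price of making optimal play hard to compute. For finite two-player zero-sum
games without absentmindedness, Bošanský, Čermák, Horák and Pěchouček showed
that a branch-and-bound search over a relaxed sequence-form program finds an
$\eps$-optimal maxmin strategy within exponentially many iterations. We give a
simpler proof of this guarantee and of the error bound behind it. As in the
original proof, the branching rule is read so that every step makes progress.
A coupling of two plays replaces the induction over the game tree, and one
count of the search nodes gives both termination and the number of iterations.
The error bound and the required precision are unchanged. For a fixed game and
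$\eps\to0$, the iteration bound improves from order $\eps^{-5S_1}$ to order
$\eps^{-1.28S_1}$, where $S_1$ is the number of information sets of the
maximizing player times her largest number of actions.
\end{abstract}

\section{INTRODUCTION}

Extensive-form games describe players who move in turn and see only part of
what has happened. If nobody forgets anything, behavioral strategies are as
powerful as mixed ones (Kuhn, 1953), and a two-player zero-sum game is solved
by the sequence-form linear program (Koller et al., 1996; von Stengel, 1996).
A strategy that depends on the whole past can be very large, however. A common
remedy is to merge decision points, and the resulting game typically has
\emph{imperfect recall} (Waugh et al., 2009).

Much of the theory is lost in such games. There may be no Nash equilibrium in
behavioral strategies (Wichardt, 2008), and guarantees for regret minimization
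need additional structure (Lanctot et al., 2012). A \emph{maxmin strategy},
which has the best worst-case payoff, always exists. Finding one is NP-hard,
and its probabilities can be irrational (Koller and Megiddo, 1992); see
Tewolde et al.\ (2024) for later complexity results.

Bošanský et al.\ (2017) approximate maxmin strategies in games without
absentmindedness. They add bilinear constraints to the sequence form, relax
them digit by digit into a mixed-integer linear program (MILP), and search over
the digits by branch and bound. Their main result is that the search returns an
$\eps$-optimal strategy after exponentially many iterations. The proof first
bounds the effect of changing a strategy in one node. It carries this loss up
the game tree by an induction with five cases, passing through partially
corrected strategies, and then revisits the induction for non-uniform
precision. Termination and the iteration bound take two further arguments. The
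algorithm was developed further by Čermák et al.\ (2018). Our comparison is
with the 2017 proof, and we know of no simpler one.

\subsection{Our Contribution}

We prove the three theorems of Bošanský et al.\ (2017) and keep their
numbering. We assume, as they do, a finite two-player zero-sum game without
absentmindedness and a branching rule that always makes progress
(Section~\ref{sec:bnb} makes this precise). Both of their models of the
opponent are covered. The proof has two steps.

First, we play the relaxed solution and the corrected strategy side by side
against one fixed opponent. The two plays can separate only once, and then the
loss is at most the range of utilities below the node where they separate. This
bounds the error for uniform and non-uniform precision at the same time. It
needs no values of subgames, no intermediate strategies and no induction.

Second, we describe a node of the search by one short word for each action.
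Counting these words proves termination and an iteration bound that is smaller
than the original one.

The coupling is the classical maximal coupling (Levin and Peres, 2017), applied
move by move. It has been used to compare nearby strategies in stochastic games
(Chatterjee et al., 2015) and nearby policies (Schulman et al., 2015). Lobel
and Parr (2024) similarly replace a value recursion by the overlap of two
distributions in the simulation lemma. What we add is its use for this
relaxation, together with the count. The programs, the algorithm and the
observation that fixed digits confine the relaxed strategy to a short interval
are due to Bošanský et al. All proofs, including those of the supporting
lemmas, are in the appendix.

\section{TECHNICAL PRELIMINARIES}

We consider a finite game tree with root $\emptyset$, two players and chance.
In a leaf $z$, player~1 receives $u(z)$ and player~2 receives $-u(z)$. The
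product of the chance probabilities on the path to $z$ is $\mathcal{C}(z)$. We
write $\vd(h)$ for the difference between the largest and the smallest utility
below a node $h$.

The nodes of player $i$ are partitioned into information sets $I\in\I_i$, which
have pairwise disjoint action sets $\A(I)$. The \emph{sequence} $\seq_i(h)$
lists the actions of $i$ on the path to $h$. We put
$\seq_i(I)=\{\seq_i(h):h\in I\}$ and
$\infs_i(\sigma)=\{I\in\I_i:\sigma\in\seq_i(I)\}$. A \emph{(behavioral)
strategy} $\beta$ gives a distribution $\beta(I)$ on $\A(I)$ for each
information set of its player. It is \emph{pure} if it never randomizes.

A \emph{realization plan} of player~1 is a function $r$ from her sequences to
$[0,1]$ with
\begin{equation}\label{eq:flow}
r(\emptyset)=1,\qquad \sum_{a\in\A(I)}r(\sigma a)=r(\sigma)
\quad \forall I\in\I_1,\ \sigma\in\seq_1(I).
\end{equation}
Player~1 \emph{follows} $r$ if, on entering $I$ with sequence $\sigma$, she
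plays $a$ with probability
\[
\beta^\sigma(I,a)=r(\sigma a)/r(\sigma).
\]
She then never produces a sequence with $r(\sigma)=0$, and the probabilities of
her actions along any other sequence $\sigma$ multiply to $r(\sigma)$. Every
strategy $\beta$ defines a plan $r_\beta$ by multiplying its probabilities
along sequences.

Let $u(r,\beta_2)$ be the expected utility of following $r$ against a strategy
$\beta_2$ of player~2, and let $\val(r)=\min_{\beta_2}u(r,\beta_2)$. We use the
same notation for a strategy $\beta$ of player~1. The \emph{maxmin value} is
$v^*=\max_\beta\val(\beta)$, and it is attained by compactness. A strategy is
\emph{$\eps$-optimal} if $\val(\beta)\ge v^*-\eps$.

\subsection{Types of Recall}

Let $\IR$ consist of the information sets of player~1 that can be entered with
more than one sequence. We call these sets, their nodes and their actions
\emph{IR}, for imperfect recall. A plan can fail to be a strategy because
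$\beta^\sigma(I)$ may depend on $\sigma$ in an IR set. Let $d$ be the largest
number of IR nodes on a path from the root. We take $d\ge1$, since otherwise
every plan is a strategy and the programs below are exact linear programs.

Throughout, the game has \emph{no absentmindedness}: no path meets an
information set twice. The following further condition (Kaneko and Kline, 1995;
Kline, 2002) is optional. When player~2 satisfies it, her best response has a
compact description.

\begin{definition}
Player~2 has \emph{A-loss recall} if, whenever two different sequences
$\sigma,\sigma'$ enter one of her information sets, some $I'\in\I_2$ has
actions $a\ne a'$ with $a\in\sigma$ and $a'\in\sigma'$.
\end{definition}

\subsection{Approximating Bilinear Terms}

The multiparametric disaggregation technique (Kolodziej et al., 2013) relaxes
an equation $y=\rho x$, with $\rho,x\in[0,1]$, using the decimal digits of $x$.
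The digit of $x$ in position $\ell\ge0$ is $\lfloor10^\ell x\rfloor\bmod10$.
Fix an integer \emph{precision} $P\ge0$ and put $\delta=10^{-P}$. For
$k=0,\dots,9$ and $\ell=0,\dots,P$, the relaxation is
\begin{subequations}\label{eq:mdt}
\begin{align}
&w_{k,\ell}\in\{0,1\},
 &&\textstyle\sum_k w_{k,\ell}=1,\\
&x=\textstyle\sum_{k,\ell}10^{-\ell}k\,w_{k,\ell}+\Delta x,
 &&0\le\Delta x\le\delta,\\
&0\le\hat\rho_{k,\ell}\le w_{k,\ell},
 &&\textstyle\sum_k\hat\rho_{k,\ell}=\rho,\label{eq:hat}\\
&y=\textstyle\sum_{k,\ell}10^{-\ell}k\,\hat\rho_{k,\ell}+\Delta y,
 &&0\le\Delta y\le\delta\rho,\label{eq:y}\\
&(\rho-1)\delta+\Delta x\le\Delta y\le\Delta x.\label{eq:mc}
\end{align}
\end{subequations}

\begin{lemma}\label{lem:mdt}
(a) If $y=\rho x$, then \eqref{eq:mdt} has a solution in which $w$ marks the
digits of $x$.
(b) Every solution of \eqref{eq:mdt} satisfies $c\rho\le y\le(c+\delta)\rho$,
where $c=\sum_{k,\ell}10^{-\ell}k\,w_{k,\ell}$.
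\end{lemma}

\section{MATHEMATICAL PROGRAMS FOR MAXMIN STRATEGIES}

This section recalls the programs of Bošanský et al.\ (2017) and bounds the
error of their relaxation.

\subsection{Exact Bilinear Program}

The program maximizes a variable $\vroot$ over realization plans $r$. A general
opponent is represented by the constraints
\begin{equation}\label{eq:br-general}
\vroot\le u(r,s)\qquad\text{for every pure strategy $s$ of player 2}.
\end{equation}
If player~2 has A-loss recall, these can be replaced by polynomially many
constraints. Put
$g_r(\sigma)=\sum_{z:\,\seq_2(z)=\sigma}u(z)\,\mathcal{C}(z)\,r(\seq_1(z))$ and
require, for all $I\in\I_2$, $\sigma\in\seq_2(I)$ and $a\in\A(I)$,
\begin{equation}\label{eq:br-aloss}
\begin{aligned}
\vroot&\le g_r(\emptyset)
   +\textstyle\sum_{I'\in\infs_2(\emptyset)}v(I',\emptyset),\\
v(I,\sigma)&\le g_r(\sigma a)
   +\textstyle\sum_{I'\in\infs_2(\sigma a)}v(I',\sigma a).
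\end{aligned}
\end{equation}
The choice between the two systems plays no further role, because of the
following known fact (see also Čermák et al., 2016).

\begin{lemma}\label{lem:br}
For every plan $r$, the largest $\vroot$ allowed by \eqref{eq:br-general} is
$\val(r)$. The same holds for \eqref{eq:br-aloss} if player~2 has A-loss
recall.
\end{lemma}

To force $r$ to be a strategy, the program has a probability distribution $x$
on $\A(I)$ for each $I\in\IR$ and the constraints
\begin{equation}\label{eq:bilinear}
r(\sigma a)=r(\sigma)\,x(a)\qquad
\forall I\in\IR,\ \sigma\in\seq_1(I),\ a\in\A(I).
\end{equation}

\subsection{Upper Bound MILP}

Choose a precision for each IR action. The \emph{Upper Bound MILP} replaces
each equation in \eqref{eq:bilinear} by a copy of \eqref{eq:mdt} with
$(x,\rho,y)=(x(a),r(\sigma),r(\sigma a))$. All copies for the same action $a$
share their variables $w$ and $\Delta x$. Lemmas~\ref{lem:mdt}(a)
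and~\ref{lem:br} show that no strategy is lost.

\begin{observation}\label{obs:feasible}
For any precisions, every strategy $\beta$ of player~1 gives a feasible
solution in which $r=r_\beta$, $x(a)=\beta(I,a)$, the variables $w$ mark the
digits of these probabilities, and $\vroot=\val(\beta)$.
\end{observation}

\subsection{Theoretical Analysis of the Upper Bound MILP}

We now pass from a solution back to a strategy. A strategy $\beta$ is
\emph{reconstructed} from $r$ if each $\beta(I)$ is a convex combination of the
distributions $\beta^\sigma(I)$ with $\sigma\in\seq_1(I)$ and $r(\sigma)>0$. If
there is no such $\sigma$, then $\beta(I)$ is arbitrary.

\begin{proposition}\label{prop:coupling}
Suppose that the actions of each $I\in\IR$ have precision $P(I)$, where
\begin{equation}\label{eq:local}
\tfrac12\,|\A(I)|\cdot10^{-P(I)}\cdot\vd(h)\le\eps/d
\qquad\forall h\in I.
\end{equation}
Then for every feasible solution of the Upper Bound MILP, every strategy
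$\beta$ reconstructed from its plan satisfies $\val(\beta)\ge\vroot-\eps$.
\end{proposition}

The proof reads the left side of \eqref{eq:local} as the probability that two
coupled plays separate in $h$, times the cost of separating there. A play
offers at most $d$ such occasions. The first theorem is a special case.

\begin{theorem}\label{th:milp}
Let all IR actions have precision $P$, let $\bar v$ be the optimum of the Upper
Bound MILP, and let $\beta$ be reconstructed from an optimal solution. Then
\[
\bar v-\eps\le\val(\beta)\le v^*\le\bar v
\qquad\text{for}\qquad
\eps=10^{-P}\cdot d\cdot\max_{I\in\IR}|\A(I)|\cdot\frac{\vd(\emptyset)}{2}.
\]
\end{theorem}

\section{BRANCH-AND-BOUND ALGORITHM}\label{sec:bnb}

The search of Bošanský et al.\ takes a tolerance $\eps>0$ and a precision limit
$P_{max}(I)$ for each $I\in\IR$. For every IR action $a$, a search node $n$
records a precision $p(a)$, a fixed digit in each position before $p(a)$, and a
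range $D(a)$ of consecutive digits allowed in position $p(a)$. In the root,
$p(a)=0$ and $D(a)=\{0,1\}$.\footnote{A probability has no other units digit.
The proofs are unaffected if the variables for the units digits $2,\dots,9$
stay in the linear program until the first branching on $a$.}

The linear program of $n$ is the Upper Bound MILP with these precisions, with
$w$ relaxed to $[0,1]$, and with $w_{k,\ell}=0$ for the excluded digits. Its
optimum is $n.\ub$. Any strategy reconstructed from an optimal solution serves
as $n.\beta$, and $n.\lb=\val(n.\beta)$.

Branching on an IR action $a\in\A(I)$ with $D(a)=\{i,\dots,j\}$ creates up to
three children.
\begin{itemize}
\item If $i<j$, the children $\mathsf{L}$ and $\mathsf{R}$ narrow $D(a)$ to
$\{i,\dots,m\}$ and $\{m+1,\dots,j\}$, where $m=\lfloor(i+j)/2\rfloor$.
\item If $p(a)<P_{max}(I)$, the child $\mathsf{F}$ fixes position $p(a)$ to one
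digit of $D(a)$, increases $p(a)$ by one, and resets $D(a)$ to $\{0,\dots,9\}$.
\end{itemize}
The action is \emph{open} if at least one of the two cases applies. The choices
of an open action, of the digit in $\mathsf{F}$ and of the reconstruction are
left to arbitrary heuristics.

\begin{algorithm}[h]
\DontPrintSemicolon
$\mathsf{fringe}\gets\{\text{root}\}$;\quad $\opt.\lb\gets-\infty$\;
\While{$\mathsf{fringe}\neq\varnothing$}{
  remove from $\mathsf{fringe}$ a node $n$ with the largest $n.\ub$\;
  \lIf{$n.\lb>\opt.\lb$}{$\opt\gets n$}
  \lIf{$\opt.\lb\ge n.\ub$ \textup{or} $n.\ub-n.\lb\le\eps$}
      {\Return $\opt.\beta$}
  select an open action of $n$ and branch on it\;
  add the children with feasible programs to $\mathsf{fringe}$\;
}
\caption{The search of Bošanský et al.\ (2017).}
\label{alg:bnb}
\end{algorithm}

This description differs from the printed pseudocode in the details that ensure
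progress. There, both halves keep the digit $m$, and nothing says that the
selected action is open or that the digit fixed by $\mathsf{F}$ is an allowed
one. Taken literally, this lets a node reappear as its own child forever. The
original proofs assume that each halving shrinks the range and that four
halvings isolate a digit. The rule above makes that reading explicit.

\subsection{Theoretical Properties of the Algorithm}

The precision limit is the least nonnegative integer that satisfies
\eqref{eq:local}.

\begin{theorem}\label{th:correct}
In a finite two-player zero-sum game without absentmindedness, let $\eps>0$ and
\[
P_{max}(I)=\max\left\{0,\ \left\lceil\max_{h\in I}\,\log_{10}
\frac{|\A(I)|\cdot d\cdot\vd(h)}{2\eps}\right\rceil\right\}
\qquad\forall I\in\IR,
\]
with $\log_{10}0=-\infty$. Then Algorithm~\ref{alg:bnb} stops, and its output
is an $\eps$-optimal strategy of player~1.
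\end{theorem}

This is the original limit: the search starts at precision $0$, so a negative
limit acts as $0$. The proof applies Proposition~\ref{prop:coupling} to the
nodes that have no open action.

\begin{theorem}\label{th:count}
In the setting of Theorem~\ref{th:correct}, put
$S_1=|\I_1|\cdot\max_{I\in\I_1}|\A(I)|$ and
$t=\max\{1,\,S_1\vd(\emptyset)/(2\eps)\}$. The number of iterations of
Algorithm~\ref{alg:bnb} is at most
\[
\bigl(76\,t^{\log_{10}19}\bigr)^{S_1}\le\bigl(76\,t^{1.28}\bigr)^{S_1}.
\]
\end{theorem}

The proof counts the possible branching histories of each action separately.
Theorem~\ref{th:count} implies the asymptotic bound of Bošanský et al. Indeed,
once $2\eps\le\min\{1,S_1\vd(\emptyset)\}$, their expression is
\[
3^{4S_1(\log_{10}(S_1\vd(\emptyset))+1)}(2\eps)^{-5S_1}
=\bigl(81\,t^{\log_{10}81}\,(2\eps)^{\log_{10}81-5}\bigr)^{S_1}
\ge\bigl(81\,t^{\log_{10}81}\bigr)^{S_1}.
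\]
Part of the gain is only apparent, since their calculation reaches the exponent
$\log_{10}81\approx1.91$ before weakening it to $5$.

\section{CONCLUSIONS}

In finite two-player zero-sum games without absentmindedness, the guarantee for
Algorithm~\ref{alg:bnb} rests on two facts. The relaxed plan and the
reconstructed strategy can be played so that they rarely separate, and each
action has few branching histories. The first fact uses only that the
conditional probabilities of an action lie in one short interval. The same
coupling therefore applies to any other relaxation of the bilinear constraints
with this property.

\section*{REFERENCES}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bošanský, B., Čermák, J., Horák, K., and Pěchouček, M. (2017). Computing
maxmin strategies in extensive-form zero-sum games with imperfect recall. In
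\emph{ICAART}. arXiv:1608.01510.
\item Čermák, J., Bošanský, B., Horák, K., Lisý, V., and Pěchouček, M. (2018).
Approximating maxmin strategies in imperfect recall games using A-loss recall
property. \emph{International Journal of Approximate Reasoning}, 93.
\item Čermák, J., Bošanský, B., and Pěchouček, M. (2016). Solution concepts in
A-loss recall games: Existence and computational complexity. arXiv:1608.01500.
\item Chatterjee, K., Hansen, K.~A., and Ibsen-Jensen, R. (2015). Strategy
complexity of concurrent stochastic games with safety and reachability
objectives. arXiv:1506.02434.
\item Kaneko, M. and Kline, J.~J. (1995). Behavior strategies, mixed strategies
and perfect recall. \emph{International Journal of Game Theory}, 24:127--145.
\item Kline, J.~J. (2002). Minimum memory for equivalence between ex ante
optimality and time-consistency. \emph{Games and Economic Behavior},
38:278--305.
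\item Koller, D. and Megiddo, N. (1992). The complexity of two-person zero-sum
games in extensive form. \emph{Games and Economic Behavior}, 4:528--552.
\item Koller, D., Megiddo, N., and von Stengel, B. (1996). Efficient
computation of equilibria for extensive two-person games. \emph{Games and
Economic Behavior}, 14:247--259.
\item Kolodziej, S., Castro, P.~M., and Grossmann, I.~E. (2013). Global
optimization of bilinear programs with a multiparametric disaggregation
technique. \emph{Journal of Global Optimization}, 57:1039--1063.
\item Kuhn, H.~W. (1953). Extensive games and the problem of information. In
\emph{Contributions to the Theory of Games II}. Princeton University Press.
\item Lanctot, M., Gibson, R., Burch, N., Zinkevich, M., and Bowling, M.
(2012). No-regret learning in extensive-form games with imperfect recall. In
\emph{ICML}. arXiv:1205.0622.
\item Levin, D.~A. and Peres, Y. (2017). \emph{Markov Chains and Mixing Times},
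2nd edition. American Mathematical Society.
\item Lobel, S. and Parr, R. (2024). An optimal tightness bound for the
simulation lemma. arXiv:2406.16249.
\item Schulman, J., Levine, S., Moritz, P., Jordan, M.~I., and Abbeel, P.
(2015). Trust region policy optimization. In \emph{ICML}.
\item Tewolde, E., Zhang, B.~H., Oesterheld, C., Zampetakis, M., Sandholm, T.,
Goldberg, P.~W., and Conitzer, V. (2024). Imperfect-recall games: Equilibrium
concepts and their complexity. In \emph{IJCAI}. arXiv:2406.15970.
\item von Stengel, B. (1996). Efficient computation of behavior strategies.
\emph{Games and Economic Behavior}, 14:220--246.
\item Waugh, K., Zinkevich, M., Johanson, M., Kan, M., Schnizlein, D., and
Bowling, M. (2009). A practical use of imperfect recall. In \emph{SARA}.
\item Wichardt, P.~C. (2008). Existence of Nash equilibria in finite extensive
form games with imperfect recall: A counterexample. \emph{Games and Economic
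Behavior}, 63:366--369.
\end{list}}

\section*{APPENDIX}

We first verify the two lemmas, which only say that the constraints mean what
they are intended to mean.

\begin{proof}[Proof of Lemma~\ref{lem:mdt}]
(a) Let $w$ mark the digits of $x$, and put $\Delta x=x-c\in[0,\delta)$,
$\hat\rho=\rho w$ and $\Delta y=\rho\,\Delta x$. The left inequality of
\eqref{eq:mc} becomes $(1-\rho)(\delta-\Delta x)\ge0$, and the other
constraints are immediate.

(b) In each position exactly one $w_{k,\ell}$ is nonzero, so \eqref{eq:hat}
forces $\hat\rho=\rho w$. Then \eqref{eq:y} reads $y=c\rho+\Delta y$ with
$0\le\Delta y\le\delta\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:br}]
Without absentmindedness, player~2 can draw her actions for all information
sets before the game starts. Thus $u(r,\beta_2)$ is an average of the numbers
$u(r,s)$ over pure strategies $s$, and $\val(r)=\min_s u(r,s)$. This settles
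\eqref{eq:br-general}.

For \eqref{eq:br-aloss}, let a \emph{rule} choose an action $s'(I,\sigma)$ for
every $I\in\I_2$ and $\sigma\in\seq_2(I)$. A sequence is \emph{played} by the
rule if each of its actions is the one chosen after the preceding prefix. The
expected utility against the rule is the sum of $g_r(\sigma)$ over the played
sequences. Give each $v(I,\sigma)$ its largest allowed value, from the longest
sequences to the shortest. This shows that the largest $\vroot$ is the minimum
of that sum over all rules.

Every pure strategy is a rule, so it remains to show that every rule acts as a
pure strategy. For this it suffices that each information set is entered by at
most one played sequence. Otherwise, take two different played sequences that
enter a common set and have the least total length. By A-loss recall, they
contain different actions $a,a'$ of one set $I'$. The prefixes before $a$ and
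$a'$ are played and enter $I'$. They differ, because the rule answers them
differently, and they are shorter. This is a contradiction.
\end{proof}

We now turn to the coupling.

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Let $I\in\IR$ and $a\in\A(I)$. The variables $w$ of $a$ are shared, so by
Lemma~\ref{lem:mdt}(b) all the numbers $\beta^\sigma(I,a)$ lie in one interval
of length $10^{-P(I)}$. Their convex combination $\beta(I,a)$ lies there too.
Hence
\begin{equation}\label{eq:close}
|\beta^\sigma(I,a)-\beta(I,a)|\le10^{-P(I)}
\qquad\text{for }\sigma\in\seq_1(I)\text{ with }r(\sigma)>0.
\end{equation}

Fix $\beta_2$ with $u(\beta,\beta_2)=\val(\beta)$. We generate two plays
against $\beta_2$, one following $r$ and one following $\beta$. Suppose that
both stand in the same nonterminal node $h$, where their next moves have
distributions $\mu$ and $\nu$. For each action $a$, both plays take $a$ with
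probability $\min\{\mu(a),\nu(a)\}$. With the remaining probability
$\frac12\sum_a|\mu(a)-\nu(a)|$ they \emph{separate}: they draw their moves in
proportion to $\mu-\min\{\mu,\nu\}$ and $\nu-\min\{\mu,\nu\}$, and continue
independently. Each play on its own has the correct distribution.

Outside IR nodes we have $\mu=\nu$, so the plays cannot separate there. In a
node $h$ of an IR set $I$, they separate with probability at most
$\frac12|\A(I)|\,10^{-P(I)}$, by \eqref{eq:close}. Both then end below $h$, so
their utilities differ by at most $\vd(h)$. Plays that never separate have the
same utility. Therefore \eqref{eq:local} gives
\[
u(r,\beta_2)-u(\beta,\beta_2)\;\le\;
\frac{\eps}{d}\sum_{\text{IR nodes }h}\Pr[\text{both plays visit }h]
\;\le\;\eps,
\]
because the sum is the expected number of IR nodes on their common path. By
Lemma~\ref{lem:br},
$\vroot\le\val(r)\le u(r,\beta_2)\le\val(\beta)+\eps$.
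\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:milp}]
Condition \eqref{eq:local} holds with $P(I)=P$, so
Proposition~\ref{prop:coupling} gives the first inequality. The second is the
definition of $v^*$, and the third follows from
Observation~\ref{obs:feasible}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:correct}]
If a node $n$ has no open action, then all digits up to the precision limits
are determined, and so $w$ is binary. Proposition~\ref{prop:coupling} gives
$n.\ub-n.\lb\le\eps$. Thus every iteration either returns or has an open action
to branch on.

Fix a maxmin strategy $\beta^*$. The root allows the digits of $\beta^*$. If a
node allows them, so does one of its children: $\mathsf{L}$ or $\mathsf{R}$
when $|D(a)|>1$, and $\mathsf{F}$ otherwise. By
Observation~\ref{obs:feasible}, such a node is feasible and its upper bound is
at least $v^*$. So the fringe contains such a node at the start of every
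iteration, and the selected node has $n.\ub\ge v^*$. Either stopping condition
then gives
\[
\val(\opt.\beta)=\opt.\lb\ge n.\ub-\eps\ge v^*-\eps.
\]
The algorithm does stop, by the count in the next proof, which does not assume
termination.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
Fix a run of the algorithm. Each iteration removes a different search node, so
it suffices to count the nodes. For a node $n$ and an IR action $a$, write down
the letters $\mathsf{L},\mathsf{R},\mathsf{F}$ of the branchings on $a$ along
the path from the root to $n$. These words determine $n$. Indeed, start in the
root and repeatedly follow the next unread letter of the action that the run
selected in the current node, until no letters remain.

The word of $a\in\A(I)$ contains at most $P=P_{max}(I)$ letters $\mathsf{F}$.
They cut it into blocks, possibly empty, of letters $\mathsf{L}$ and
$\mathsf{R}$. Halving a range of $k$ digits down to single digits produces a
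binary tree with $2k-1$ nodes, and a block names one node of this tree. There
are thus $3$ choices for the first block and $19$ for each later one. The
number of possible words is at most
\[
3\,(1+19+\dots+19^{P})<4\cdot19^{P}.
\]
Without absentmindedness $d\le|\I_1|$, so $|\A(I)|\,d\le S_1$ and
$P\le1+\log_{10}t$. Each IR action therefore has at most
$76\,t^{\log_{10}19}$ possible words, and there are at most $S_1$ such actions.
\end{proof}

\end{document}
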